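# Internal Controls and the Minimax Error for Complier Effects in Cluster Randomized Trials with One-Sided Noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision of a cluster randomized trial is usually taken to be limited by the number of clusters. We show that noncompliance can remove this limit, because units who rarely take the treatment reveal how their own cluster would have fared under control. We assume one-sided noncompliance, an exclusion restriction without spillovers, and bounded control outcomes.

In a nonparametric two-level sampling model with comparable cluster and arm sizes, we find the minimax error for the effect among compliers in treated clusters. The result holds up to constants at every sample size, for any given bounds on the between-cluster covariance and on compliance as a function of covariates. It yields a necessary and sufficient condition for consistent estimation with a fixed number of clusters. For example, with random intercepts and compliance probabilities uniform on $[0,1]$, two clusters containing $n$ units give error of order $n^{-1/3}$, while two-stage least squares is inconsistent. For the effect among all compliers, heterogeneity across clusters adds one further term.

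We also give two finite-sample confidence intervals whose coverage does not use the sampling model. One covers the effect among treated compliers under arbitrary heterogeneity and learns its adjustment from the data. The other is a permutation interval for an effect common to all clusters, and can shrink to a point with the number of clusters fixed.

## 1 Introduction

Policies are often randomized to villages, schools or clinics. The statistical cost is familiar. Outcomes in a cluster share unobserved influences, so with $J$ clusters the usual estimators have error of order $J^{-1/2}$ however many units are measured (Cornfield 1978). When only a fraction of those offered the policy take it up, instrumental variables (IV) estimators divide this error by that fraction.

Kang and Keele (2018a) studied this setting using an evaluation of biometric smartcards in India (Muralidharan et al. 2016). Smartcards were unavailable in control clusters, and many people in treated clusters never used them. Kang and Keele singled out two difficult situations: low compliance, and a few very large clusters. They proposed confidence intervals that remain valid when compliance is low, and these were often wide. A basic question remains. Does the imprecision belong to the design, or only to the methods used to analyze it?

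We show that it can belong to the methods. Under the IV assumptions, a unit who declines treatment displays its control outcome. If covariates pick out a group that seldom complies, that group's average control outcome is almost observed in *every* cluster, treated or not. It can be used like a baseline measurement of the cluster. Take-up may depend on outcomes in any way, since the resulting error is bounded by the observed number of compliers in the group. We call such a group an *internal control*.

In this paper, we determine how much internal controls can achieve, and prove that no method achieves more in the minimax sense, up to constants. We assume throughout that noncompliance is one-sided, that there are no spillovers, and that control outcomes are bounded. Theorem 1 gives the minimax error in a two-level sampling model with comparable sizes and given bounds on covariance and compliance. It shows exactly when a fixed number of clusters suffices to estimate the effect among treated compliers. Theorems 2 and 3 give confidence intervals justified by the randomization, without the sampling model. Proofs are in the Appendix.

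## 2 Review of Cluster Randomized Trials and Noncompliance

### 2.1 Notation

Cluster $j=1,\dots,J$ has units $i=1,\dots,n_j$. Let $n=\sum_j n_j$ and $n_+=\max_j n_j$. A set $\mathcal T$ of $m$ clusters is assigned to treatment, where $0<m<J$, and the remaining set $\mathcal C$ to control. The two arms contain $n_T$ and $n_C$ units.

Each unit has baseline covariates $X_{ji}$ and potential outcomes $Y_{ji}^{(0)}$ and $Y_{ji}^{(1)}$. Let $B_{ji}=1$ if the unit is a complier, meaning that it takes the treatment when offered, and $B_{ji}=0$ otherwise. These quantities make up the population $\mathcal F$. We observe $X_{ji}$, treatment receipt $D_{ji}$ and the outcome $Y_{ji}$. Let $N_j=\sum_iB_{ji}$ and $Y_j=\sum_iY_{ji}$.

### 2.2 Assumptions

**Assumption 1 (Cluster randomization).** Given $\mathcal F$, the set $\mathcal T$ is uniform over the subsets of size $m$.

**Assumption 2 (One-sided noncompliance and exclusion).** $D_{ji}=B_{ji}1\{j\in\mathcal T\}$ and $Y_{ji}=Y_{ji}^{(D_{ji})}$.

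These are the IV assumptions of Angrist et al. (1996) as they apply to the smartcard study. Assumption 2 excludes spillovers onto untreated units.

**Assumption 3 (Bounded control outcomes).** After a known rescaling, $|Y_{ji}^{(0)}|\le 1/2$.

Treated outcomes are unrestricted. The last assumption is used for rates, and never for coverage.

**Assumption 4 (Comparable sizes).** $\min(m,J-m)\ge J/\Lambda$ and $n_+\le\Lambda\min_jn_j$.

### 2.3 Complier Average Causal Effects

Let $\tau_j$ be the average of $Y_{ji}^{(1)}-Y_{ji}^{(0)}$ over the compliers in cluster $j$. Clusters without compliers contribute zero to the sums below. The complier average causal effect, and its counterpart in the treated clusters, are

$$\tau=\frac{\sum_jN_j\tau_j}{\sum_jN_j},\qquad \tau_T=\frac{\sum_{j\in\mathcal T}N_j\tau_j}{\sum_{j\in\mathcal T}N_j}.$$

The first is the estimand of Kang and Keele. The second is the average effect on those who received the treatment, an attributable effect in the sense of Hansen and Bowers (2009). They agree when the $\tau_j$ are equal.

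Let $\bar D=\sum_{j\in\mathcal T}N_j/n_T$ be the observed take-up rate. To avoid dividing by zero, we state errors for

$$\Delta_T=\bar D\,\tau_T,\qquad \Delta=\bar D\,\tau,$$

both set to zero when $\bar D=0$. Dividing an estimate or interval by $\bar D$ converts it to the scale of the complier effect.

## 3 Extant Methods and Their Properties

### 3.1 Review

The standard estimators divide an estimated intention-to-treat effect by an estimated compliance rate. They use cluster means, cluster totals, or two-stage least squares (TSLS) on the unit-level data (Kang and Keele 2018a; Agbla et al. 2020; Schochet 2024). Covariate adjustment removes the between-cluster variation that baseline data predict (Su and Ding 2021; Wang et al. 2024). Cluster fixed effects would remove unobserved shifts too, but they are unavailable when the instrument is constant within clusters (Zhao et al. 2026).

Permutation intervals are exact under homogeneous effects (Imbens and Rosenbaum 2005; Kang and Keele 2018a; Aronow et al. 2024). Concentration inequalities give finite-sample intervals for average effects with bounded outcomes (Sandoval et al. 2026; Freidling 2026).

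Several ideas that we use have precedents. Groups known to be unaffected by treatment underlie triple differences (Gruber 1994) and zero-first-stage corrections (van Kippersluis and Rietveld 2018). Adjusting for quantities known to be unaffected can reduce variance (Ashby et al. 2025; Sarfati and Vilfort 2026). We bound missing outcomes as in Manski (1990).

The closest mathematical work is Donoho (1994) on linear functionals in Gaussian models, and Armstrong and Kolesár (2021) on approximately valid moments. Both trade worst-case bias against variance, and the latter obtain a lasso-type solution. In our problem the bias bound comes from observed take-up, and no group need be wholly unaffected. The covariate space is arbitrary, and $J$ need not be large. To our knowledge, the resulting rates for cluster randomized trials are new.

### 3.2 A Sampling Model

Sample size calculations usually take an intraclass correlation as given. We use a nonparametric version of it.

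Let $\nu$ be a covariate distribution. Integrals of functions of the covariates, and the norm $\|\cdot\|$, refer to $\nu$ and $L^2(\nu)$. Let $K$ be a positive semidefinite kernel with $|K|\le1/4$, and write $K[h]=\iint h(x)K(x,x')h(x')$. Let $p$ be a function with values in $[0,1]$, and put $\bar p=\int p$.

The class $\mathcal P(K,p)$ contains the laws of $\mathcal F$ with the following properties.

1. The clusters draw i.i.d. latent variables $U_j$. Given these, the pairs $(X_{ji},Y^{(0)}_{ji})$ are independent, with a law that depends only on $U_j$ and has $X_{ji}\sim\nu$.
2. The cluster's mean function $\mu_j(x)=E(Y^{(0)}_{ji}\mid X_{ji}=x,U_j)$ satisfies $\operatorname{Var}(\int h\mu_j)\le K[h]$ for all $h\in L^2(\nu)$.
3. $P(B_{ji}=1\mid X_{ji})\le p(X_{ji})$ for every unit.

Thus $K$ bounds the between-cluster covariance, and $p$ bounds the compliance score (Follmann 2000). Random intercepts correspond to $K\equiv\sigma^2$. Apart from property 3, compliance and treatment effects may depend on outcomes, latent variables and cluster sizes in any way.

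### 3.3 A Limit Shared by the Usual Estimators

Call an estimator $\hat\Delta$ *shift equivariant* if adding a constant to every outcome in the treated clusters adds that constant to $\hat\Delta$. The numerators of the cluster-mean and TSLS estimators have this property, with or without linear covariate adjustment. So does the estimator based on totals when cluster sizes are equal.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $K[h]\ge\sigma^2(\int h)^2$ for all $h$. For every $p$ and all cluster sizes, every shift equivariant estimator satisfies*

$$\sup_{\mathcal P(K,p)}E|\hat\Delta-\Delta_T|\ge\frac{\sigma}{40\sqrt J}.$$

Equivariance is natural under full compliance. Under Assumption 2 it discards information, since treatment cannot have shifted the outcomes of untreated units.

## 4 An Internal Control Approach

### 4.1 The Estimator

For a function $h$ of the covariates, multiply the outcome of every untreated unit by $h$:

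$$V_{ji}=\{D_{ji}+(1-D_{ji})h(X_{ji})\}\,Y_{ji}.$$

Let $\hat\Delta_h$ be the mean of $V_{ji}$ over the treated arm minus its mean over the control arm. Then $\hat\Delta_h/\bar D$ is TSLS with outcome $V$, and $h\equiv1$ gives ordinary TSLS. The estimator rests on the identity

$$V_{ji}=D_{ji}(Y^{(1)}_{ji}-Y^{(0)}_{ji})+h(X_{ji})Y^{(0)}_{ji}+D_{ji}\{1-h(X_{ji})\}Y^{(0)}_{ji}.\tag{1}$$

The first term produces $\Delta_T$, so the estimand does not depend on $h$. The second produces noise, from which a random intercept cancels if $\int h=0$. The third produces bias, which is small if $h$ differs from one only where compliers are rare. Accordingly, define

$$\omega(h)=\int|1-h|\,p+\sqrt{\frac{K[h]}{J}}+\frac{\|h\|}{\sqrt n},\qquad \omega(K,p)=\inf_{h\in L^2(\nu)}\omega(h).$$

### 4.2 The Minimax Error

To treat $\tau$, we also need a measure of effect heterogeneity. Let $\mathcal P(K,p,H)$ be the subclass in which

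$$\frac{J}{n^2}\,E\sum_jN_j^2(\tau_j-\tau)^2\le H^2 .$$

Roughly, $H$ is the compliance rate times the standard deviation of the $\tau_j$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Infima below are over all estimators, which may depend on $\nu$, $K$ and $p$.*

*(a) For all $J$, $n$, $\nu$, $K$ and $p$,*

$$\frac{\omega(K,p)}{40}\ \le\ \inf_{\hat\Delta}\sup_{\mathcal P(K,p)}E|\hat\Delta-\Delta_T|\ \le\ 2\Lambda\,\omega(K,p).$$

*(b) If $\bar p\min_jn_j\ge1$ and $H^2\ge4\bar pJ/n$, then*

$$\inf_{\hat\Delta}\sup_{\mathcal P(K,p,H)}E|\hat\Delta-\Delta|\ \asymp\ \omega(K,p)+\frac H{\sqrt J},$$

*with constants depending only on $\Lambda$. The upper bound needs neither condition.*

*Both upper bounds are achieved within the family $\hat\Delta_h$.*

The first condition in (b) allows at least one expected complier per cluster. The second allows the variation in $\tau_j$ that independent unit-level effects produce. The term $H/\sqrt J$ is the cost of extrapolating to clusters in which nobody was treated.

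The lower bounds come from a dual formula. Let

$$\mathcal B_K=\Big\{\phi\in L^2(\nu):\Big(\int h\phi\Big)^2\le K[h]\text{ for all }h\Big\}.$$

This is the unit ball of the reproducing kernel Hilbert space $\mathcal H_K$ of $K$, viewed in $L^2(\nu)$.

**Lemma 1.**

$$\omega(K,p)=\max\Big\{\int\eta:\ |\eta|\le p,\quad \eta=\frac{\phi}{\sqrt J}+\frac b{\sqrt n},\quad\phi\in\mathcal B_K,\quad\|b\|\le1\Big\}.$$

Think of $\eta(x)$ as an intention-to-treat effect at covariate value $x$. It can escape detection only if it resembles chance variation between clusters or units, *and* there are enough compliers at every $x$ to produce it.

If $p\ge 1/(2\sqrt J)+1/\sqrt n$ everywhere, the constraint $|\eta|\le p$ does not bind and $h\equiv1$ minimizes $\omega(h)$. This is why asymptotics in $J$, with compliance bounded away from zero, show no gain.

### 4.3 Few Clusters and Low Compliance

Consider first the regime of a few large clusters.

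**Corollary 1.** *Under Assumptions 1–4, fix $J,\Lambda,\nu,K,p$ and let $n\to\infty$. The minimax error for $\Delta_T$ tends to zero if and only if every $\eta\in\mathcal H_K$ with $|\eta|\le p$ has $\int\eta=0$. For random intercepts, $K\equiv\sigma^2>0$, this holds if and only if $\operatorname{ess\,inf}p=0$.*

Additive cluster effects are not required. If $X$ is uniform on an interval and the functions in $\mathcal H_K$ are analytic, it suffices that $p$ vanish on a subinterval. Conversely, consistency fails if $\mathcal H_K$ contains a nonzero, nonnegative function lying below $p$.

The next result gives rates for random polynomials of degree $r$. Its parameter $\rho$ allows compliance to be low.

**Corollary 2.** *Let $\nu$ be uniform on $[0,1]$. Let $p(x)=\rho x^\gamma$, where $\gamma>0$ and $n^{-1/2}\le\rho\le1$. Let $K(x,x')=\sigma^2\sum_{k=0}^r(xx')^k$, where $(r+1)\sigma^2\le1/4$. With constants depending only on $\gamma$ and $r$,*

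$$\frac{\omega(K,p)}{\rho}\ \asymp\ \frac1{\sqrt{n\rho^2}}+\min\Big\{\frac{\sigma}{\sqrt{J\rho^2}},\ \ (n\rho^2)^{-(\gamma-r)_+/(2\gamma+1)}\Big\}.$$

When take-up is of order $\rho$, this is the error on the scale of $\tau_T$. Suppose $\gamma>r$ and $\sigma>0$ is fixed. The error then vanishes exactly when $n\rho^2\to\infty$, which is the familiar requirement for an *individually* randomized trial. By Proposition 1, equivariant estimators require $J\rho^2\to\infty$. The gain carries over to $\tau$: if $H=O(\rho)$, it suffices in addition that $J\to\infty$, at any speed.

For a numerical example, take 20 clusters of 50,000 units, split equally between arms. Let the random intercepts have standard deviation $0.1$, and let $p(x)=x$. The error of the TSLS numerator has standard deviation above $0.044$. Now take $h(x)=1-1\{x\le t\}/t$ with $t=0.016$. The noise from (1) has standard deviation below $0.008$, and the bias term has expected absolute value at most $0.004$, whatever determines take-up.

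## 5 Inference from Randomization

Theorem 1 takes $K$ and $p$ as given. We now fix an arbitrary population $\mathcal F$ and construct intervals whose coverage uses neither of them.

### 5.1 Arbitrary Effect Heterogeneity

Choose $d$ *features* in advance. A feature $f_{js}\in[-1/2,1/2]$ is any function of baseline data and the control outcomes of cluster $j$. Examples are rescaled cluster size and the mean or median control outcome in a subgroup. The number $d$ may far exceed $J$.

In a control cluster, $f_j=(f_{j1},\dots,f_{jd})$ is observed. In a treated cluster, letting the compliers' control outcomes range over $[-1/2,1/2]$ confines $f_{js}$ to an interval. Write $\tilde f_{js}$ for its midpoint and $w_{js}$ for its width. Both are determined by $\mathcal F$ for every cluster. For $v\in\mathbb R^d$, put

$$R_j(v)=\frac1{n_+}\sum_iY^{(0)}_{ji}-v^\top f_j,\qquad \ell_j(v)=\sum_s|v_s|w_{js}.$$

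The residual $R_j$ is observed in control clusters, and the bias bound $\ell_j$ in treated clusters.

Split each arm at random into halves whose sizes differ by at most one, giving $\mathcal T_1,\mathcal T_2,\mathcal C_1,\mathcal C_2$. Write $\operatorname{avg}_A$ for an average over the clusters in $A$. Let $q=\max(2,\log d)$ and $q'=q/(q-1)$. Let $v_k$ minimize the convex function $Q_{3-k}$, where

$$Q_k(v)=\{\operatorname{avg}_{\mathcal T_k}\ell_j(v)\}^2+\frac1J\operatorname{avg}_{\mathcal C_k}R_j(v)^2+\frac{q^2}{J^2}\|v\|_{q'}^2 .$$

This is a regression among control clusters that penalizes each feature by how far treatment could have moved it. With $L=\log(6/\alpha)$, define

$$\hat\theta_k=\sum_{j\in\mathcal T_k}\Big\{\frac{Y_j}{n_+}-v_k^\top\tilde f_j\Big\}-|\mathcal T_k|\operatorname{avg}_{\mathcal C_k}R_j(v_k),$$

$$W_k=\frac12\sum_{j\in\mathcal T_k}\ell_j(v_k)+|\mathcal T_k\cup\mathcal C_k|\left\{\sqrt{\frac{2L\operatorname{avg}_{\mathcal C_k}R_j(v_k)^2}{|\mathcal C_k|}}+\frac{3L(1+\|v_k\|_1)}{|\mathcal C_k|}\right\}.$$

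The estimate is $\hat\Delta=(n_+/n_T)(\hat\theta_1+\hat\theta_2)$, and the half-width is $W=(n_+/n_T)(W_1+W_2)$. We compare them with the best adjustment for the population at hand. With bars denoting averages over all $J$ clusters, let

$$\Omega=\inf_{v}\Big\{\sum_s|v_s|\Big(\bar w_s+\frac qJ\Big)+\sqrt{\overline{R(v)^2}/J}\Big\}.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and each arm has at least two clusters. For every population,*

$$P(|\hat\Delta-\Delta_T|\le W\mid\mathcal F)\ge1-\alpha.$$

*If Assumption 4 also holds, there is a constant $C$ depending only on $\Lambda$ such that*

$$E(|\hat\Delta-\Delta_T|\mid\mathcal F)\le C\Omega,\qquad E(W\mid\mathcal F)\le CL(\Omega+1/J).$$

For discrete covariates, this one procedure competes with Theorem 1 for all $K$ and $p$ at once.

**Corollary 3.** *Suppose the conditions of Theorem 2 hold, including Assumption 4. Suppose $X$ takes $d-1$ values, each with $n_+\nu(\{x\})\ge\log J$. There is a choice of features, not depending on $\nu$, $K$ or $p$, such that under every law in every class $\mathcal P(K,p)$,*

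$$E|\hat\Delta-\Delta_T|+\frac{EW}{L}\le C\Big\{\omega\Big(K,\,p+\frac qJ\Big)+\frac qJ\Big\}.$$

*If also $n\le J^2/q^2$ and $\nu\{p\ge n^{-1/2}\}\ge1/2$, the right side is at most a constant times $\omega(K,p)$. Constants depend only on $\Lambda$.*

Under the last two conditions, learning $K$ and $p$ and insisting on coverage in every population cost only a constant factor. For larger clusters, a term of order $1/J$ in the length cannot be avoided in general.

**Proposition 2.** *Suppose an interval covers $\Delta_T$ with probability at least $1-\alpha$ in every population under Assumptions 1–3. Then in every such population its length is at least $\max_jN_j/n_T$ with probability at least $m/J-2\alpha$.*

### 5.2 Exact Inference with Few Clusters

In view of Proposition 2, we restrict the effects in order to obtain intervals that shrink with $J$ fixed. We use the restriction behind Kang and Keele's exact interval, that all $\tau_j$ equal $\tau$. Effects may still vary within clusters.

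Fix $h$ before randomization. For a hypothesized value $\tau_0$, put

$$S_j=\frac1{n_j}\sum_i(V_{ji}-\tau_0D_{ji}),\qquad\beta_j=\frac1{2n_j}\sum_i|1-h(X_{ji})|D_{ji}.$$

Let $p_+(\tau_0)$ be the fraction of sets $A$ of $m$ clusters with $\sum_A(S_j-\beta_j)\ge\sum_{\mathcal T}(S_j-\beta_j)$. Let $p_-(\tau_0)$ be the fraction with $\sum_A(S_j+\beta_j)\le\sum_{\mathcal T}(S_j+\beta_j)$. Define

$$I=\{\tau_0:p_+(\tau_0)>\alpha/2\ \text{ and }\ p_-(\tau_0)>\alpha/2\}.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\tau_j=\tau$ in every cluster with compliers. Then $I$ is an interval and $P(\tau\in I\mid\mathcal F)\ge1-\alpha$.*

*Suppose also that Assumption 4 holds, that $\binom Jm\ge2/\alpha$, and that the law of $\mathcal F$ is in $\mathcal P(K,p)$. Then there is a random variable $\Gamma$ with $E\Gamma\le2J\sqrt\Lambda\,\omega(h)$ such that*

$$|\tau_0-\tau|\,\min_{j\in\mathcal T}(N_j/n_j)\le\Gamma\quad\text{for all }\tau_0\in I.$$

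Suppose the condition of Corollary 1 holds, $h$ nearly minimizes $\omega(h)$, and take-up in each treated cluster stays away from zero. Then $I$ shrinks to a point with $J$ fixed. Four clusters per arm suffice at the 95% level. An incorrect guess of $K$ or $p$ can lengthen the interval but cannot affect its validity.

## 6 Discussion

Under one-sided noncompliance, the number of clusters does not by itself determine the precision of a trial. What matters is whether variation between clusters can imitate an effect that acts only on compliers. In our sampling model, $\omega(K,p)$ measures this up to constants. For the design of trials, the result gives a reason to record covariates that predict take-up and to measure outcomes for people unlikely to take up.

The gains rest on the exclusion restriction, which spillovers onto untreated units would violate. Such spillovers also change the meaning of the usual IV estimand (Kang and Keele 2018b). Our constants are not sharp, and the interval of Theorem 2 will be conservative at moderate $J$. We have not shown that the logarithmic factor in Corollary 3 is necessary, and we have not treated two-sided noncompliance.

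## Appendix: Proofs

### A.1 Preliminaries

The affinity of two laws is $\mathcal A=\int\sqrt{dP\,dP'}$. It multiplies over independent components and does not decrease when data are discarded. Also $\int\min(dP,dP')\ge\mathcal A^2/2$ (Tsybakov 2009, Section 2.4). Hence $\mathcal A\ge0.73$ implies $\int\min(dP,dP')\ge1/4$.

Let $g(u)=2\cos^2(\pi u)$ on $[-1/2,1/2]$, and zero elsewhere. This is a density with $\int\{(\sqrt g)'\}^2du=\pi^2$. Two translates at distance $a$ therefore have affinity at least $1-\pi^2a^2/2$. For $a=1/(5\sqrt J)$, this is at least $1-0.2/J$.

### A.2 Proof of Proposition 1

Since $K[1]\le1/4$, we have $\sigma\le1/2$. Let $U_j$ have density $g$, let $Y^{(0)}_{ji}=Y^{(1)}_{ji}=\sigma U_j$, and draw covariates and compliance independently of the $U_j$. This law is in the class and has $\Delta_T=0$.

Let $P$ be the law of the data. Let $P'$ be their law after adding $a=\sigma/(5\sqrt J)$ to all outcomes in treated clusters. The affinity is at least $0.8$. By equivariance,

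$$2E_P|\hat\Delta|=E_P|\hat\Delta|+E_{P'}|\hat\Delta-a|\ge a/4.\qquad\square$$

### A.3 Proof of Lemma 1

The set $\mathcal B_K$ is the image of the unit ball under the square root of the integral operator $K$. Its support function is $\sqrt{K[h]}$. The sets

$$G_1=\{\eta:|\eta|\le p\},\qquad G_2=J^{-1/2}\mathcal B_K+n^{-1/2}\{b:\|b\|\le1\}$$

are convex and weakly compact, and

$$\omega(h)=\max_{\eta\in G_1,\ \zeta\in G_2}\Big\{\int\eta+\int h(\zeta-\eta)\Big\}.$$

The expression is affine and continuous in each of $h$ and $(\eta,\zeta)$. Sion's (1958) minimax theorem lets us exchange $\inf_h$ and the maximum. The infimum over $h$ is $-\infty$ unless $\eta=\zeta$, which proves the formula. $\square$

Every $\phi\in\mathcal B_K$ satisfies $|\int h\phi|\le\frac12\int|h|$ for all $h$. Hence $|\phi|\le1/2$ almost everywhere.

### A.4 Proof of Theorem 1

**Upper bound in (a).** By (1), with sums over the units in the indicated arm,

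$$\hat\Delta_h-\Delta_T=\frac1{n_T}\sum_{\mathcal T}B\{1-h(X)\}Y^{(0)}+\Big\{\frac1{n_T}\sum_{\mathcal T}h(X)Y^{(0)}-\frac1{n_C}\sum_{\mathcal C}h(X)Y^{(0)}\Big\}.$$

Condition on $\mathcal T$. The first term has expected absolute value at most $\frac12\int|1-h|p$. The second has mean zero. The cluster sums of $h(X)Y^{(0)}$ are independent, with variances at most $n_j^2K[h]+n_j\|h\|^2$. Assumption 4 gives

$$\min(n_T,n_C)\ge Jn_+/\Lambda^2\ge n/\Lambda^2.\tag{2}$$

So the second term has variance at most $2\Lambda^2(K[h]/J+\|h\|^2/n)$. Thus $E|\hat\Delta_h-\Delta_T|\le2\Lambda\,\omega(h)$.

**Lower bound in (a).** Take a maximizer $(\eta,\phi,b)$ in Lemma 1, and write $\omega=\int\eta$. Define two laws $P_\pm$ as follows. Let $U_j$ have density $g$. Given $U_j$, the units are independent, with $X\sim\nu$ and $B\mid X\sim\text{Bernoulli}\{p(X)\}$. The outcome $Y^{(0)}$ takes the values $-1/2$ and $1/2$, with

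$$E(Y^{(0)}\mid X,B,U_j)=U_j\phi(X)\pm\frac{B\,\eta(X)}{10\,p(X)},\qquad Y^{(1)}=U_j\phi(X).$$

The fraction is zero when $B=0$. The conditional means lie in $[-0.35,0.35]$, so these laws exist. Since $\mu_j=U_j\phi\pm\eta/10$ and $\operatorname{Var}U_j\le1$, both belong to $\mathcal P(K,p)$.

Condition on $\mathcal T$. The two arms are independent. The treated-arm data have the same law under $P_+$ and $P_-$, because only the compliers' control outcomes differ.

In a control cluster put $U_j'=U_j\pm1/(10\sqrt J)$, so that

$$\mu_j=U'_j\phi\pm\frac b{10\sqrt n}.$$

The two laws of $U_j'$ have affinity at least $1-0.2/J$. Fix a value of $U_j'$ in both supports, and fix $X=x$. The two Bernoulli laws of the outcome then have probabilities in $[0.15,0.85]$ that differ by $|b(x)|/(5\sqrt n)$. One minus their affinity is at most

$$\frac{b(x)^2}{25n}\cdot\frac1{4(0.15)}=\frac{b(x)^2}{15n}.$$

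Integrating over $x$ and multiplying over units and clusters shows that the control-arm data have affinity at least $1-0.2-1/15>0.73$.

The conditional expectation of $\Delta_T$ given all the data is

$$t_\pm=\mp\frac1{10\,n_T}\sum_{\mathcal T}\frac{B\,\eta(X)}{p(X)}.$$

This depends only on the treated arm, and $E(t_--t_+)=\omega/5$. Apply Jensen's inequality, and then use the overlap of the control-arm laws with the treated-arm data held fixed:

$$E_+|\hat\Delta-\Delta_T|+E_-|\hat\Delta-\Delta_T|\ge E_+|\hat\Delta-t_+|+E_-|\hat\Delta-t_-|\ge\tfrac14E|t_--t_+|\ge\frac\omega{20}.$$

**Upper bound in (b).** The numbers $a_j=N_j(\tau_j-\tau)$ sum to zero, and $\Delta_T-\Delta=\sum_{\mathcal T}a_j/n_T$. Given $\mathcal F$, the second moment of $\sum_{\mathcal T}a_j$ is $\frac{m(J-m)}{J(J-1)}\sum_ja_j^2\le\sum_ja_j^2$. By (2),

$$E|\Delta_T-\Delta|\le\Lambda^2H/\sqrt J.\tag{3}$$

Together with (a), this gives the upper bound.

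**Lower bound in (b).** For any constant $\tau^*$, put $A_j=N_j(\tau_j-\tau^*)$. Then $a_j=A_j-(N_j/\sum_lN_l)\sum_lA_l$, so

$$\sum_ja_j^2\le2\sum_jA_j^2+2\Big(\sum_jA_j\Big)^2.\tag{4}$$

Under $P_\pm$, take $\tau^*=\mp\omega/(10\bar p)$, which has absolute value at most $0.1$. Given the $U_j$, the variables $B(Y^{(1)}-Y^{(0)}-\tau^*)$ are independent, with mean zero and second moment at most $\bar p$. By (4), $E\sum_ja_j^2\le4n\bar p$. Hence $P_\pm\in\mathcal P(K,p,H)$. By (3) and the proof of (a), the minimax error $\mathcal R$ satisfies

$$\mathcal R\ge\omega/40-\Lambda^2H/\sqrt J.\tag{5}$$

For a second bound, let $Y^{(0)}\equiv0$ and draw $(X,B)$ as before. Let $\varepsilon_j$ be independent random signs, and put $a=Hn/(2J)$. Give each complier in cluster $j$ the effect $a\varepsilon_j/N_j$. By (4) with $\tau^*=0$, this law is in $\mathcal P(K,p,H)$.

Let $N_T$ and $N_C$ count the compliers in each arm. Let $J'$ count the control clusters that contain a complier. Condition on everything except the signs in the control clusters, which do not affect the data. Symmetry and the inequality $E|\sum_{l=1}^{k}\varepsilon_l|\ge\sqrt{k/3}$ show that the conditional error is at least

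$$\frac{N_T}{n_T(N_T+N_C)}\,a\sqrt{J'/3}.\tag{6}$$

Given $\mathcal T$, the Paley–Zygmund inequality gives $N_T\ge n_T\bar p/2$ with probability at least $1/8$. Each cluster lacks compliers with probability below $0.4$. So by Markov's inequality, the events $J'\ge(J-m)/5$ and $N_C\le4n_C\bar p$ hold together with probability at least $1/4$, independently of $N_T$.

On all three events, the first factor in (6) is at least $1/(8n)$. Therefore $\mathcal R\ge cH/\sqrt J$, where $c>0$ depends only on $\Lambda$. Combining this with (5) completes the proof. $\square$

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** As $n\to\infty$, every weak limit point of maximizers in Lemma 1 lies in $G_1\cap J^{-1/2}\mathcal B_K$. Every element of this set is feasible for every $n$. Hence $\omega(K,p)$ decreases to the maximum of $\int\eta$ over this set.

The constraint $|\eta|\le p$ is preserved by shrinking $\eta$ or changing its sign. The maximum is therefore zero exactly under the stated condition. Now apply Theorem 1(a). For $K\equiv\sigma^2$, the space $\mathcal H_K$ consists of the constants. $\square$

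**Corollary 2.** Write $N=n\rho^2$ and $\varsigma=\sigma/(\rho\sqrt J)$. Dividing $\omega(h)$ by $\rho$ reduces the problem to $p(x)=x^\gamma$, with $N$ in place of $n$ and $\varsigma$ in place of $\sigma/\sqrt J$. Put $t=N^{-1/(2\gamma+1)}\le1$.

For the upper bound, $h\equiv1$ gives at most $\sqrt{r+1}\,\varsigma+N^{-1/2}$, and $h\equiv0$ gives at most one. If $\gamma>r$, choose polynomials $P_0,\dots,P_r$ with $\int_0^1P_k(x)x^l\,dx=1\{k=l\}$ for $0\le k,l\le r$. Set

$$h(x)=1-1\{x\le t\}\sum_{k=0}^r\frac{P_k(x/t)}{(k+1)t^{k+1}}.$$

Then $\int hx^l=0$ for $l\le r$, so $K[h]=0$. Moreover $|1-h|\le Ct^{-r-1}1\{x\le t\}$. Thus $\int|1-h|p$ and $\|h\|/\sqrt N$ are both at most $Ct^{\gamma-r}$.

For the lower bound, use Lemma 1. The choice $\eta=N^{-1/2}x^\gamma$ with $\phi=0$ gives $N^{-1/2}/(\gamma+1)$. Next, put

$$\delta=\min\{\varsigma,t^{(\gamma-r)_+}\},\qquad \eta=\min(x^\gamma,\delta x^r).$$

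Since $\sigma x^r\in\mathcal B_K$, the function $\delta x^r$ is an allowed cluster component. If $\gamma\le r$, then $\eta=\delta x^r$. Otherwise $\delta x^r-\eta$ is supported on $[0,t]$ and bounded by $t^\gamma$, so its norm is at most $N^{-1/2}$. In both cases $\eta$ is feasible, and $\int\eta\ge\delta/\{1+\max(\gamma,r)\}$. $\square$

### A.6 Proof of Theorem 2

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding 1963, Theorem 4). Bernstein's inequality therefore applies to simple random samples. So does the usual lower-tail bound for nonnegative variables: for values in $[0,M^2]$ with mean $\mu$, the mean $\hat\mu$ of a sample of size $k$ satisfies

$$P\big(\hat\mu<\mu-M\sqrt{2\mu x/k}\big)\le e^{-x}.\tag{7}$$

By symmetry, we may consider only the half $F=\mathcal T_2\cup\mathcal C_2$. Write $Q=Q_1$ and $\hat v=v_2$. Let $\theta_2=\sum_{\mathcal T_2}N_j\tau_j/n_+$. Direct substitution gives

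$$\hat\theta_2-\theta_2=\sum_{j\in\mathcal T_2}\hat v^\top(f_j-\tilde f_j)+|F|\big\{\operatorname{avg}_FR_j(\hat v)-\operatorname{avg}_{\mathcal C_2}R_j(\hat v)\big\}.\tag{8}$$

The first sum is at most $\frac12\sum_{\mathcal T_2}\ell_j(\hat v)$ in absolute value.

**Coverage.** Condition on $\mathcal T_1$ and $\mathcal C_1$. Then $\hat v$ is fixed, and $\mathcal C_2$ is a simple random sample of size $k=|\mathcal C_2|$ from $F$. We have $|R_j(\hat v)|\le M=1+\|\hat v\|_1$.

Let $s^2$ and $\hat s^2$ be the averages of $R_j(\hat v)^2$ over $F$ and $\mathcal C_2$. By Bernstein's inequality, the term in braces in (8) is at most $s\sqrt{2L/k}+2ML/(3k)$ in absolute value, except with probability $2e^{-L}$. By (7), $s\le\hat s+M\sqrt{2L/k}$, except with probability $e^{-L}$.

Thus $|\hat\theta_2-\theta_2|\le W_2$ except with probability $\alpha/2$. A union bound over the two halves proves coverage.

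**The fitted criterion.** Now impose Assumption 4, so that each of the four parts has at least $J/(3\Lambda)$ clusters. Put $m_1=|\mathcal T_1|$ and $m_0=|\mathcal C_1|$. For fixed $v$, we have $0\le\ell_j(v)\le\|v\|_1$, so

$$EQ(v)\le\bar\ell(v)^2+\frac{\bar\ell(v)\|v\|_1}{m_1}+\frac{\overline{R(v)^2}}J+\frac{q^2}{J^2}\|v\|_1^2.$$

Consequently,

$$EQ(\hat v)\le\inf_vEQ(v)\le C\Omega^2.\tag{9}$$

Since $d^{1/q}\le3$, we have $\|f_j\|_q\le3$ and $\|v\|_1\le3\|v\|_{q'}$. Hence (9) gives $E\|\hat v\|_1\le CJ\Omega$.

**The bias bound out of sample.** Let $\xi_s=(\bar w_s-2\operatorname{avg}_{\mathcal T_1}w_{js})_+$. By (7) with $M=1$,

$$E\xi_s^q\le\bar w_s^{\,q}\exp(-m_1\bar w_s/8)\le(3q/m_1)^q.$$

So $E\|\xi\|_q^2\le(9q/m_1)^2$. By Hölder's inequality,

$$\bar\ell(\hat v)\le2\operatorname{avg}_{\mathcal T_1}\ell_j(\hat v)+\|\hat v\|_{q'}\|\xi\|_q\le\sqrt{Q(\hat v)}\,\Big(2+\frac Jq\|\xi\|_q\Big).$$

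The Cauchy–Schwarz inequality and (9) give $E\bar\ell(\hat v)\le C\Omega$.

**The residuals out of sample.** We adapt a leave-one-out argument of the kind used by Zhang (2003). Draw $l$ uniformly from $F$, and let $v^+$ minimize

$$Q^+(v)=Q(v)+\frac{R_l(v)^2}{Jm_0}.$$

For $1<q'\le2$, the function $\frac12\|\cdot\|_{q'}^2$ is $(q'-1)$-strongly convex with respect to $\|\cdot\|_{q'}$ (Ball et al. 1994). So $Q$ is $(2q/J^2)$-strongly convex.

Zero is a subgradient of $Q$ at $\hat v$, and $2R_l(v^+)f_l/(Jm_0)$ is a subgradient at $v^+$. Strong convexity then gives $\|v^+-\hat v\|_{q'}\le3J|R_l(v^+)|/(qm_0)$. It follows that

$$|R_l(\hat v)|\le\Big(1+\frac{9J}{qm_0}\Big)|R_l(v^+)|\le C|R_l(v^+)|.$$

The function $Q^+$ depends only on $\mathcal T_1$ and the set $G=\mathcal C_1\cup\{l\}$. Given these, $l$ is uniform on $G$. Hence, for every fixed $v$,

$$ER_l(v^+)^2=E\operatorname{avg}_GR_j(v^+)^2\le J\,EQ^+(v^+)\le J\,EQ^+(v)\le2J\,EQ(v).$$

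By (9), $E\hat s^2=Es^2=ER_l(\hat v)^2\le CJ\Omega^2$.

**Conclusion.** The bounds on $E\|\hat v\|_1$, $E\bar\ell(\hat v)$ and $E\hat s^2$ give $EW_2\le CL(J\Omega+1)$. The term in braces in (8) has conditional second moment at most $s^2/k$, so also $E|\hat\theta_2-\theta_2|\le CJ\Omega$. Finally, $n_+/n_T\le\Lambda^2/J$ by (2). $\square$

### A.7 Proofs of Corollary 3 and Proposition 2

**Corollary 3.** Let $M_x$ be the largest number of units with covariate value $x$ in any one cluster. Use the features

$$f_{jx}=\frac1{M_x}\sum_{i:X_{ji}=x}Y^{(0)}_{ji},\qquad f_{j0}=\frac{n_j}{2n_+},$$

with $f_{jx}=0$ if $M_x=0$. Given $h$, let $\mu_h=E\{h(X)Y^{(0)}\}$. In the definition of $\Omega$, take $v_x=\{1-h(x)\}M_x/n_+$ and $v_0=2\mu_h$. Then $R_j(v)=n_+^{-1}\sum_i\{h(X_{ji})Y^{(0)}_{ji}-\mu_h\}$, so

$$ER_j(v)^2\le K[h]+\|h\|^2/n_+,\qquad E\bar\ell(v)\le\int|1-h|p.$$

The binomial moment generating function and Jensen's inequality give

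$$EM_x\le\log J+(e-1)n_+\nu(\{x\})\le3n_+\nu(\{x\}).$$

Since $|v_0|\le\int|h|$, we get $E\|v\|_1\le1+4\int|1-h|$. Therefore $E\Omega\le4\omega(K,p+q/J)+q/J$, and Theorem 2 gives the first claim.

If $q/J\le n^{-1/2}$, the bound $\int|1-h|\le1+\|h\|$ gives $\omega(K,p+q/J)\le2\omega(K,p)+n^{-1/2}$. Taking $\eta=\min(p,n^{-1/2})$ in Lemma 1 shows that $\omega(K,p)\ge n^{-1/2}/2$. The second claim follows. $\square$

**Proposition 2.** Choose $j$ maximizing $N_j$. Form two new populations by setting the control outcomes of its compliers all to $-1/2$, or all to $1/2$. Whenever $j\in\mathcal T$, the three populations give the same data, and the two new values of $\Delta_T$ differ by $N_j/n_T$. With probability at least $m/J-2\alpha$, cluster $j$ is treated and the interval covers both values. $\square$

### A.8 Proof of Theorem 3

Let $S_j^0=n_j^{-1}\sum_ih(X_{ji})Y_{ji}^{(0)}$, which is fixed by $\mathcal F$. In control clusters, $S_j=S_j^0$ and $\beta_j=0$. In treated clusters, (1) gives

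$$\big|S_j-S_j^0-(N_j/n_j)(\tau-\tau_0)\big|\le\beta_j.\tag{10}$$

For any scores $x_j$, the inequality $\sum_Ax_j\ge\sum_{\mathcal T}x_j$ is equivalent to $\sum_{A\setminus\mathcal T}x_j\ge\sum_{\mathcal T\setminus A}x_j$. Lowering treated scores can therefore only increase the upper-tail permutation $p$-value. This is the monotonicity used by Caughey et al. (2023). It shows that $p_+$ is nondecreasing and $p_-$ is nonincreasing in $\tau_0$, so $I$ is an interval.

At $\tau_0=\tau$, (10) gives $S_j-\beta_j\le S_j^0$ in treated clusters. So $p_+(\tau)$ is at least the permutation $p$-value of the fixed scores $S_j^0$, and $P\{p_+(\tau)\le\alpha/2\mid\mathcal F\}\le\alpha/2$. The same argument applies to $p_-$, which proves coverage.

Put

$$\Gamma=\max_jS_j^0-\min_jS_j^0+2\max_j\beta_j.$$

Suppose $(\tau-\tau_0)\min_{\mathcal T}(N_j/n_j)>\Gamma$. By (10), every treated score $S_j-\beta_j$ exceeds every control score. Then $p_+(\tau_0)=1/\binom Jm\le\alpha/2$, so $\tau_0\notin I$. The case $\tau_0>\tau$ is symmetric.

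Under $\mathcal P(K,p)$, the $S_j^0$ have a common mean and variances at most $K[h]+\Lambda J\|h\|^2/n$. Hence

$$E\Gamma\le2\Big(\sum_j\operatorname{Var}S_j^0\Big)^{1/2}+J\int|1-h|p\le2J\sqrt\Lambda\,\omega(h).\qquad\square$$
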